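# Learning Whom to Trust in Creditworthiness Assessment: One Loan at a Time versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender who pays community members to predict repayment must also learn whose predictions to trust, and a recommender who looks ahead may misreport to gain weight. We study deterministic mechanisms over $T$ rounds that are exactly truthful for forward-looking recommenders who regard outcomes as independent. Repayment probabilities are an unknown weighted average of beliefs, only funded loans are observed, and any bounded payments are allowed. What can be learned depends on the number of simultaneous loans. With two or more loans per round, and beliefs bounded away from 0 and 1, any rule for periodically choosing among finitely many truthful one-round mechanisms can be followed with high probability while preserving truthfulness. This gives regret $\tilde O(\sqrt T)$ with strict incentives on funded borrowers. Under the same incentive requirements, a lender who must fund exactly one of several applicants per round has linear regret. With a single applicant per round, i.i.d. rounds and an interior profit threshold, the optimal regret is $\tilde\Theta(T^{2/3})$.

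## 1 Introduction

People without a credit history often have neighbors who know whether they will repay. York, Dahleh and Parkes [2021] show how a lender can buy this knowledge. Recommenders report repayment probabilities, the lender funds the best applicants according to a weighted average, and payments depend on how the funded loans turn out. Their mechanisms are deterministic, so the lender never commits to a lottery over borrowers.

A lender entering a new community does not know the right weights. York et al. suggest computing them from earlier rounds, and list online learning as future work. They also show that a recommender benefits from a larger weight. A report today therefore affects income tomorrow, and one-round truthfulness no longer suffices. We ask whether any deterministic mechanism can learn the weights and remain truthful.

Our recommenders are risk neutral and regard outcomes as independent. Some unknown weighted average of their beliefs is correct, and regret is the profit lost relative to a lender who knows it. Since paying nothing is trivially truthful, some strictness is needed. We call a mechanism *quasi-strict* if misstating a belief about a funded borrower is strictly costly.

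We prove three results about deterministic, exactly truthful mechanisms.

1. **Two loans at a time suffice.** Suppose the lender can make two loans per round and beliefs are bounded away from 0 and 1. The *parity mechanism* follows, with high probability, any rule for periodically choosing from a finite menu of truthful one-round mechanisms (Theorem 1). This yields a quasi-strict mechanism with regret $\tilde O(\sqrt T)$, with or without a binding liquidity constraint (Theorem 2).
2. **Choosing one borrower at a time makes learning impossible.** If exactly one of several applicants is funded in every round, every quasi-strict mechanism has regret $\Omega(T)$, even when rounds are i.i.d. (Theorem 3). This is the standard setting of decision rules, in which one action is taken and its outcome is observed.
3. **Accepting or refusing one applicant lies in between.** With one applicant per round, i.i.d. rounds and an interior profit threshold, the optimal regret of a quasi-strict mechanism is $\tilde\Theta(T^{2/3})$ (Theorems 4 and 5). The lower bound needs only a weaker form of strictness. It holds for any number of loans if beliefs may be arbitrary in $[0,1]$, so the restriction on beliefs in the first result cannot be dropped.

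The reason for the difference is as follows. With one loan in a round, truthfulness determines how a recommender's prospects must vary with its outcome. With two loans, the dependence on the *product* of the outcomes is left free. The lender can use that freedom to change the weights without rewarding anyone for having influenced the change.

Section 2 gives the model. Section 3 presents the parity mechanism, Section 4 treats single loans, and Section 5 concludes.

### 1.1 Related Work

Othman and Sandholm [2010] introduced quasi-strict properness for deterministic decision rules. Chen et al. [2011] showed that strictly proper decision markets need full-support randomization, and constructed them by inverse-probability weighting. Other ways to avoid randomizing include eliciting only a recommendation and its value [Oesterheld and Conitzer, 2020], proxy outcomes [Wang and Pfeiffer, 2023], and zero-sum scoring [Hudson, 2024]. These works, like the theorems of York et al., concern a single decision problem. Cai et al. [2013] combine VCG with scoring rules to implement objectives that are convex in each report. Our one-round mechanism in Section 3.3 is an instance of their construction.

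Another literature studies experts who want weight or want to be selected [Roughgarden and Schrijvers, 2017; Freeman et al., 2020]. Witkowski et al. [2023] rule out deterministic, strictly truthful forecasting competitions with a fixed prize. Komiyama et al. [2025] give randomized, exactly truthful, no-regret mechanisms for non-myopic experts. There, outcomes are revealed whatever is decided, and the benchmark is the best single expert. Here the decision censors the outcomes, the benchmark combines the experts, and the designer may pay for truthfulness in any way it likes.

The closest lower bounds are the $\Omega(T^{2/3})$ bounds for deterministic pay-per-click auctions of Babaioff et al. [2009] and Devanur and Kakade [2009]. Babaioff et al. require truthfulness for every realization of clicks, and show that their obstruction disappears under truthfulness in expectation. Our bounds require only truthfulness in expectation over repayments.

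We also borrow several tools. These are the convexity characterization of proper scores [Savage, 1971], the boosting loss [Buja et al., 2005], and optimistic linear bandits run in batches [Abbasi-Yadkori et al., 2011; Han et al., 2020]. The use of a parity recalls jointly controlled lotteries [Aumann and Maschler, 1995].

## 2 Preliminaries

There are $n\ge2$ recommenders and $T\ge 2$ rounds. Each round brings $m$ new applicants, of whom at most $K\le m$ can be funded. Applicant $q$ in round $t$ has an outcome $o^t_q\in\{0,1\}$, where 1 means repayment. It is observed at the end of the round if and only if $q$ is funded.

Recommender $i$ has belief $p^t_{iq}\in[\sigma,1-\sigma]$, where $\sigma\in[0,1/2)$ is known, and makes a report $\hat p^t_{iq}$ in the same interval. She regards all outcomes as independent with these probabilities. As in York et al., she does not revise her beliefs in light of other reports. We write $p^t_i$ for her vector of beliefs and $p^t_q$ for the vector of all beliefs about $q$. The *record* consists of all past reports and all observed outcomes.

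**Definition 1 (Repeated elicitation mechanism).** A mechanism specifies:

1. the set of at most $K$ loans in each round, as a Borel function of the record and the current reports;
2. the total payment to each recommender, as a bounded Borel function of the final record.

Mechanisms are thus deterministic. The total payment may be read as a discounted sum.

A *context* for recommender $i$ in round $t$ consists of a record, the current and future reports of the others, and her own future beliefs. In a given context, let $U(p,\hat p)$ be her expected total payment if she believes $p$, reports $\hat p$, and is truthful afterwards. Each property below is required for every recommender, round and context.

- *Truthfulness* (ex post incentive compatibility) means $U(p,\hat p)\le U(p,p)$ for all $p,\hat p$. By backward induction, this also excludes multi-round deviations that react to outcomes.
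- *Quasi-strictness* means $U(p,\hat p)<U(p,p)$ whenever $\hat p_q\ne p_q$ for some $q$ funded under $\hat p$.
- *Decisiveness* concerns beliefs $p,p'$ that differ only about one applicant, who is funded under exactly one of them. It requires $U(p,p')<U(p,p)$ or $U(p',p)<U(p',p')$.

Quasi-strictness implies decisiveness. Truncated strictly proper scores, as in the first mechanism of York et al., are quasi-strict. Their VCG scoring mechanism is decisive when ties are broken in a fixed order.

An *environment* consists of nonnegative weights $w^*$ summing to one and a distribution over belief sequences. Given the beliefs, outcomes are independent with means $\theta^t_q=\langle w^*,p^t_q\rangle$. The environment is *i.i.d.* if the belief profiles are i.i.d. across rounds. For a profit threshold $c\in[0,1)$, the *regret* under truthful reporting is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_{|S|\le K}\sum_{q\in S}(\theta^t_q-c)-\sum_{q\text{ funded in round }t}(\theta^t_q-c)\Big].$$

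Payments are left out of the regret. They can be shifted and scaled into $[0,\epsilon]$, for any $\epsilon>0$, without affecting the three incentive properties.

## 3 Multiple-Loan Setting: The Parity Mechanism

### 3.1 Failure of Direct Reweighting

Take two recommenders, two rounds, one applicant per round and $c=1/2$. Run the VCG scoring mechanism with equal weights, and then update the weights by the accuracy-contribution rule in the appendix of York et al. After one loan, that rule gives all the weight to the recommender whose report was closer to the outcome.

Suppose recommender 2 reports $0.8$ in round 1. Recommender 1 believes $0.7$ in round 1 and $0.9$ in round 2, so obtaining the weight is worth $0.9-0.5=0.4$ to her. In round 1, reports $0.7$ and $0.9$ produce the same loan and the same payment. She expects the first report to win the weight with probability $0.3$ and the second with probability $0.7$. Lying gains $0.16$.

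The lender cannot simply charge for the weight, since its value depends on private future beliefs.

### 3.2 The Parity Mechanism

Assume $K\ge2$ and $\sigma>0$. For a report $\hat p$ and the outcomes of applicants 1 and 2, put

$$\pi(\hat p,o)=\prod_{q=1,2}\Big(\frac{1-\hat p_q}{\hat p_q}\Big)^{o_q-1/2},\qquad \kappa(p)=2\sqrt{p_1(1-p_1)p_2(1-p_2)}.$$

**Lemma 1.** *For each $b\in\{0,1\}$,*
$$\mathbb E_{o\sim p}\big[\pi(\hat p,o)\,\mathbf 1\{o_1\oplus o_2=b\}\big]\ge\kappa(p),$$
*with equality when $\hat p=p$.*

*Proof.* The two outcome pairs of parity $b$ are complements of each other. Their values of $\pi$ multiply to 1, and their probabilities multiply to $\kappa(p)^2/4$. The AM–GM inequality gives the bound. When $\hat p=p$, each pair contributes exactly $\kappa(p)/2$. ∎

So truth is optimal for each parity separately, and its value is the same for both parities.

Let $\mathcal G$ be a finite *menu* of truthful one-round mechanisms, with payments $r^g_i\in[0,1]$ for $g\in\mathcal G$. A *proposal rule* is any Borel map from records to $\mathcal G$. Give each member of $\mathcal G$ a distinct codeword in $\{0,1\}^L$.

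**Definition 2 (Parity mechanism).** Divide the rounds into epochs at dates fixed in advance. Each epoch runs as follows.

- *Proposal.* Apply the proposal rule to the record, obtaining $g_0$. For $g\ne g_0$, let $C_g$ contain only the codeword of $g$. Let $C_{g_0}$ contain all remaining strings in $\{0,1\}^L$.
- *Pairing rounds.* In each of the first $L$ rounds, fund applicants $1,\dots,K$, pay recommender $i$ the score $-\sum_{q\le K}(\hat p_{iq}-o_q)^2$, and note the parity $o_1\oplus o_2$.
- *Adoption.* Adopt the $g$ for which $C_g$ contains the string of parities. Give recommender $i$ the *stake*
$$\lambda_i=\frac1{|C_g|}\prod_{\text{pairing rounds }t}\pi(\hat p^t_i,o^t).$$
- *Regular rounds.* For the rest of the epoch, lend according to $g$ and pay recommender $i$ the amount $-\lambda_i(1-r^g_i)$ in each round.

**Theorem 1.** *Let $K\ge2$, $\sigma>0$, $\delta\in(0,1)$ and $L=\lceil\sigma^{-1}\ln(|\mathcal G|/\delta)\rceil$. For every proposal rule, the parity mechanism is truthful. It is quasi-strict, or decisive, if every member of $\mathcal G$ is. In every environment, each completed pairing phase adopts its proposal with probability at least $1-\delta$.*

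*Proof.* Since $\sigma<1/2$, we have $2^L\ge|\mathcal G|$, so the codewords exist. Every $C_g$ contains its own codeword and is nonempty.

Fix recommender $i$'s beliefs and the others' reports. For a given epoch, let $\Lambda(g)\ge0$ be her expectation of $\sum(1-r^g_i)$ over its regular rounds, when $g$ is run and she is truthful. This number does not depend on the record.

Suppose she is truthful throughout the epoch. By independence and Lemma 1, for every string $b\in\{0,1\}^L$,
$$\mathbb E\Big[\mathbf 1\{\text{parities}=b\}\prod_t\pi(p^t_i,o^t)\Big]=\prod_t\kappa(p^t_i),$$
where the products run over the pairing rounds. Summing over $b\in C_g$ cancels the factor $1/|C_g|$. Her expected payment from the regular rounds is therefore
$$-\prod_t\kappa(p^t_i)\sum_{g\in\mathcal G}\Lambda(g),$$
whatever the proposal. Her pairing-round scores do not depend on the proposal either. Thus a report has no effect on her expected payment in later epochs.

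In a regular round, $g$ and $\lambda_i$ are already fixed. Her utility is a constant plus $\lambda_i>0$ times her one-round utility under $g$, so she faces exactly the incentives of $g$.

In a pairing round, the sets $C_g$ are already fixed. Her expected payment from this epoch's regular rounds has the form
$$-\sum_{b\in\{0,1\}}a_b\,\mathbb E_{o\sim p}\big[\pi(\hat p,o)\mathbf 1\{o_1\oplus o_2=b\}\big],$$
with $a_0,a_1\ge0$ independent of her current report. By Lemma 1, truth maximizes this. The quadratic score makes any misreport about a funded applicant strictly worse.

Finally, in any environment $\theta^t_q\in[\sigma,1-\sigma]$. Given the beliefs, the parities are independent, and each takes either value with probability at most $1-\sigma$. So the string equals the codeword of some $g\ne g_0$ with probability at most $|\mathcal G|(1-\sigma)^L\le\delta$. ∎

For example, $\mathcal G$ may consist of VCG scoring mechanisms with weights on a grid, and the proposal may be any weighting scheme rounded to that grid. The stakes lie in $[(\sigma/2)^L,\sigma^{-L}]$. For fixed $\sigma$, their ratio is polynomial in $|\mathcal G|/\delta$.

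### 3.3 Learning the Weights

**Theorem 2.** *For $K\ge2$, $\sigma>0$ and any $c\in[0,1)$, there is a truthful, quasi-strict mechanism whose regret in every environment is*
$$O\big(Kn^2\sigma^{-1}\sqrt T\log(nKT)\big).$$
*When $c=0$, it makes exactly $K$ loans in every round.*

*Proof.* **One-round mechanisms.** Let $W\subset(0,1]^n$ be finite and nonempty. Put $B_q=\max_{w\in W}\langle w,\hat p_q\rangle$, attained at $w^q$. Among applicants with $B_q>c$, fund the set $S$ of up to $K$ with the largest $B_q$. Pay recommender $i$
$$\sum_{q\in S}\big[B_q^2-c^2+2B_qw^q_i(o_q-\hat p_{iq})\big].$$
Her expected payment is
$$\sum_{q\in S}\big[\langle w^q,(p_{iq},\hat p_{-i,q})\rangle^2-c^2\big]-\sum_{q\in S}(w^q_i)^2(p_{iq}-\hat p_{iq})^2 .$$
Truth maximizes the first sum over all choices of $S$ and $(w^q)$, and makes the second sum zero. So the mechanism is truthful and quasi-strict. We rescale its payments to $[0,1]$.

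**Estimation.** At the start of an epoch, let $A=2nI+\sum \hat p_q\hat p_q^\top$ and $\hat w=A^{-1}\sum o_q\hat p_q$, with sums over all past loans. Write $\|v\|_A^2=v^\top Av$.

We use Theorem 2 of Abbasi-Yadkori et al. [2011]. For ridge regression with regularizer $\lambda I$, predictable regressors, conditionally $R$-sub-Gaussian noise and $\|w^*\|_2\le1$, it states that with probability at least $1-\delta$, at all times,
$$\|\hat w-w^*\|_A\le R\sqrt{\ln(\det A/\lambda^n)+2\ln(1/\delta)}+\sqrt\lambda .$$
Here $R=1/2$, $\lambda=2n$, and $\log_2(\det A/\lambda^n)\le\Gamma:=n\log_2(1+KT)$. So under truthful reporting, with probability at least $1-1/T$, we always have
$$\|\hat w-w^*\|_A\le\beta:=\tfrac12\sqrt{\Gamma+2\ln T}+\sqrt{2n}.\tag{1}$$

**Menu and proposal.** Let $J=2nKT$ and $\mathcal W=\{1/J,2/J,\dots,1\}^n$. Let $\tilde w\in\mathcal W$ be closest to $\hat w$ in $\|\cdot\|_A$. Let $\tilde A$ be $A$ with its entries rounded down to integers. Propose the one-round mechanism for
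$$W=\{w\in\mathcal W:\|w-\tilde w\|_{\tilde A}^2\le6(\beta+1)^2\}.$$
This set contains $\tilde w$. Counting the pairs $(\tilde A,\tilde w)$ gives $\ln|\mathcal G|=O(n^2\log(nKT))$. Apply Theorem 1 with $\delta=1/T$ and epochs of $\lceil\sqrt T\rceil$ rounds. The incentive claims follow. When $c=0$, every $B_q$ exceeds $c$, so $K$ loans are always made.

**Regret.** The pairing rounds cost $O(KL\sqrt T)$. Failures of adoption or of (1) cost $O(K)$ in expectation. Consider the remaining rounds.

Rounding changes $A$ by at most $n$ in operator norm, so $A/2\preceq\tilde A\preceq3A/2$. Round $w^*$ up to $w^\circ\in\mathcal W$. Since $\|A\|\le3nKT$, we have $\|w^\circ-w^*\|_A\le1$. Hence $w^\circ$ and $\tilde w$ are both within $\beta+1$ of $\hat w$. It follows that $w^\circ\in W$, and that $\|w-w^*\|_A\le6(\beta+1)$ for all $w\in W$. In particular $B_q\ge\theta_q$, and the regret in the round is at most
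$$\sum_{q\in S}(B_q-\theta_q)\le6(\beta+1)\sum_{q\in S}\|p_q\|_{A^{-1}}.$$

Let $A'$ be the matrix at the end of the epoch. At most $\Gamma$ epochs have $\det A'>2\det A$, and together they cost $O(K\Gamma\sqrt T)$. In any other epoch, the eigenvalues $\ell_j$ of $A^{-1}A'$ lie in $[1,2]$. Summing over that epoch's loans,
$$\sum\|p_q\|^2_{A^{-1}}=\sum_j(\ell_j-1)\le\log_2\frac{\det A'}{\det A}.$$
These bounds add up to at most $\Gamma$. By Cauchy–Schwarz, these epochs cost $O(\beta\sqrt{KT\Gamma})$. Adding the contributions proves the theorem. ∎

The exponent $1/2$ is optimal when $\sigma<c<1-\sigma$, and when $c=0$ and $K<m$, even for a lender who is handed the beliefs. This is the usual two-point bound. Weights that differ by order $T^{-1/2}$ can put an applicant on either side of the funding margin, and $T$ rounds cannot reliably distinguish them.

## 4 Single-Loan Setting: Limits on Learning

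### 4.1 How Future Incentives Depend on a Report

Let $K=1$ and let the mechanism be truthful. Fix a recommender and all reports of the others. Let $Y=(\sigma,1-\sigma)^m$, and write $y^t\in Y$ for her report in round $t$.

Let $V_t$ be her expected total payment at the start of round $t$. It is computed given past reports $y^{<t}$ and outcomes $o^{<t}$, when she holds and reports $y^{\ge t}$. We list all outcomes as arguments, with the understanding that unobserved ones have no effect.

At most one outcome is observed in round $t$, so $V_{t+1}$ is affine in $o^t$:
$$V_{t+1}=V_t+\langle\gamma,o^t-y^t\rangle,\qquad U(p,y^t)=V_t+\langle\gamma,p-y^t\rangle.\tag{2}$$
Here $\gamma$ is bounded and vanishes on unfunded applicants. By truthfulness, $V_t$ is convex in $y^t$ with subgradient $\gamma$.

Fix a round $s$, the beliefs after $s$, and points $u\pm v\in Y$. Displaying only the argument $y^s$, define the *curvature*
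$$D=V_s(u+v)+V_s(u-v)-2V_s(u)\ge0 .$$
This is a function of $(y^{<s},o^{<s})$. It measures her incentive in round $s$ to distinguish $u+v$ from $u-v$.

**Lemma 2.** *Let $t<s$. Fix almost any values of her reports in the other rounds before $s$, and any outcomes of those rounds. There is a Lipschitz function $F$ on $Y$ such that, for almost every $y^t$ and every $o^t$,*
$$D=F(y^t)+\langle\nabla F(y^t),o^t-y^t\rangle .\tag{3}$$
*Moreover $|\partial_qF|\le F/\min(y^t_q,1-y^t_q)$ almost everywhere, and either $F\equiv0$ or $F>0$ throughout $Y$.*

*Proof.* Fix all outcomes and $y^{\ge s}$. For $r<s$, let
$$\mathcal T_r=1+\langle o^r-y^r,\nabla_{y^r}\rangle .$$
A bounded subgradient of a convex function is its weak gradient. Thus (2) gives $V_s=\mathcal T_{s-1}\cdots\mathcal T_1V_1$, as distributions in $y^{<s}$. These operators involve disjoint sets of variables, so they commute. By linearity, $D=\mathcal T_tF$ for a distribution $F$ that does not depend on $o^t$.

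Averaging over $o^t\sim y^t$ gives $F=\mathbb E_{o^t\sim y^t}D$. Subtracting the case $o^t=0$ from the case $o^t=e_q$ expresses $\partial_qF$ as a difference of two values of $D$. So $F$ and its weak gradient in $y^t$ are bounded functions. By Fubini's theorem, applied to a countable dense family of test functions, the same identities hold on almost every slice. On such a slice, $F$ has a Lipschitz version satisfying (3).

Now average $D\ge0$ over the coordinates of $o^t$ other than $q$. This gives $F-y^t_q\partial_qF\ge0$ and $F+(1-y^t_q)\partial_qF\ge0$, which imply the derivative bound. By Grönwall's inequality, $F$ vanishes everywhere if it vanishes somewhere. ∎

In words, suppose a future incentive survives one report under some outcome. Then it survives almost every other report under some outcome. With two loans, (2) acquires a product term and this argument no longer applies.

Because Lemma 2 holds almost everywhere, our hard environments spread beliefs uniformly over cubes of small radius $\rho$. We calculate with the repayment probabilities at the centers of these cubes. This changes the regret of any mechanism by $O(mT^2\rho)$. Our bounds will not depend on $\rho$, so the error can be made arbitrarily small.

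### 4.2 Choosing among Applicants

**Theorem 3.** *Let $K=1<m$, $c=0$ and $\sigma\in[0,1/2)$. Every truthful, quasi-strict mechanism that makes exactly one loan in each round has regret at least $(1-2\sigma)T/120$ in some i.i.d. environment.*

We first identify how one round can influence a later decision. Call an open box $\prod_qJ_q$ with closure in $Y$ *separated* if $y\notin\{y',1-y'\}$ whenever $y\in J_q$, $y'\in J_{q'}$ and $q\ne q'$. Let the reports of recommenders 1 and 2 range over separated boxes $\Omega_1,\Omega_2$ in every round, and hold the other recommenders' reports fixed.

**Lemma 3.** *Consider a mechanism as in Theorem 3. Let $t<s$, and let $Z$ be the applicant funded in round $s$. Fix almost any reports in the other rounds up to $s$, and any outcomes of those rounds. Then, almost everywhere in $(p^t,o^t)$, the indicator $\mathbf 1\{Z=1\}$ is either constant or of the form*
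$$\tfrac12+f(p^t_q)\big(o^t_q-\tfrac12\big)$$
*for a single applicant $q$ and a function $f$ with values $\pm1$.*

*Proof.* In Steps 1–3, fix $i\in\{1,2\}$ and the reports of the others.

**Step 1: curvature detects the loan.** In any round $r$, each report gives a utility that is affine in the belief about the applicant it funds. Hence, as a function of the current belief,
$$V_r(y)=\max_qG_q(y_q).$$
Here $G_q$ is the supremum of these affine functions over reports that fund $q$. It is convex and Lipschitz, and we omit $q$ if no report funds it. The funded applicant attains the maximum.

If $q$ is funded at $y$, quasi-strictness gives $V_r(y\pm\epsilon e_q)>V_r(y)\pm\epsilon\gamma_q$ for small $\epsilon>0$. So the second difference in direction $e_q$ is positive. Also, one of these two values exceeds $V_r(y)$, and therefore
$$G_q\text{ takes values above }V_r(y)=G_q(y_q)\text{ arbitrarily near }y_q.\tag{4}$$
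A convex function takes a given value at no more than two points at which it is not locally constant. So for almost every $y$, the funded applicant is the unique maximizer. At such a point, $V_r$ is locally independent of the other coordinates.

Let $D^{z,k}$ be the curvature in round $s$ with $u=p^s_i$ and $v=e_z/k$. We have shown that, almost everywhere, $Z=z$ implies $D^{z,k}>0$ whenever it is defined, while $Z\ne z$ implies $D^{z,k}=0$ for all large $k$. By Fubini's theorem, we may fix the other rounds so that this holds for almost every round-$t$ report $y\in\Omega_i$, and so that Lemma 2 applies to every $D^{z,k}$.

**Step 2: each possible decision stays possible.** Call $z$ *present* if $Z=z$ on a set of $(y,o^t)$ of positive measure. For such a $z$, the functions that Lemma 2 assigns to $D^{z,k}$ are positive. Normalize them to equal 1 at a fixed point. By the derivative bound, on $\Omega_i$ they are uniformly Lipschitz and uniformly bounded away from 0.

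A subsequence converges uniformly, with weak-* convergent gradients, to a positive Lipschitz function $F_z$. Passing to the limit in (3) gives two facts, each almost everywhere:

- $\mathcal T_tF_z=0$ where $Z\ne z$, by Step 1 and bounded convergence;
- $\partial_qF_z=0$ where $q$ is not funded in round $t$.

The average of $\mathcal T_tF_z$ over $o^t\sim y$ is $F_z>0$. So for almost every $y$, some outcome leads to $z$. Only one binary outcome is observed, so at most two applicants are present.

If two are present, say $z$ and $z'$, then one follows repayment and the other follows default. Where $q$ is funded, the first fact gives
$$\{\partial_q\ln F_z,\ \partial_q\ln F_{z'}\}=\Big\{\frac1{y_q},\ -\frac1{1-y_q}\Big\}.\tag{5}$$
The positive value belongs to the applicant who follows repayment.

**Step 3: if two are present, the loan in round $t$ is constant on $\Omega_i$.** Suppose applicants $a\ne b$ are each funded somewhere in $\Omega_i=\prod_qJ_q$. Take the functions $G_q$ of round $t$ and put $\ell_0=\max_q\inf_{J_q}G_q$. By (4), both $\sup_{J_a}G_a$ and $\sup_{J_b}G_b$ exceed $\ell_0$. Choose $\ell>\ell_0$ below both suprema.

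There is a point of $\Omega_i$ at which $G_a=G_b=\ell$ and every other $G_q$ is less than $\ell$. Since $\ell$ exceeds their infima, $G_a$ and $G_b$ are monotone and bi-Lipschitz near this point. Take a small box around it on which each ranges over $(\ell-\epsilon,\ell+\epsilon)$, while the others stay below $\ell-\epsilon$. In this box, the tie $G_a=G_b$ is the graph $y_b=\psi(y_a)$ of a bi-Lipschitz map.

On one side of the graph $a$ is funded, so $F_z$ and $F_{z'}$ depend only on $y_a$. On the other side they depend only on $y_b$. Both are continuous across the graph. Differentiating their logarithms along it and using (5), we find at almost every point of the graph that
$$\Big\{\frac1{y_a},-\frac1{1-y_a}\Big\}=\psi'(y_a)\Big\{\frac1{y_b},-\frac1{1-y_b}\Big\}.$$
Taking the ratio of the two elements gives $y_a\in\{y_b,1-y_b\}$. This contradicts separation.

So a single applicant $q$ is funded throughout $\Omega_i$, and $F_z$ depends only on $y_q$. By (5), the identity of the applicant who follows repayment also depends only on $y_q$, almost everywhere.

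**Step 4: both recommenders.** A Borel function of two arguments that is almost everywhere constant in each, for almost every value of the other, is almost everywhere constant. By Step 2, this applies to the set of values taken by $Z$ as $o^t$ varies. If that set is a singleton or omits applicant 1, the indicator is constant.

Otherwise, by Step 3, the same reasoning shows that one applicant $q$ is funded in round $t$ almost everywhere on $\Omega_1\times\Omega_2$. Whether $Z=1$ follows repayment or default is, up to null sets, independent of either recommender's reports about the other applicants. Set $f=1$ in the first case and $f=-1$ in the second. ∎

*Proof of Theorem 3.* Let $\alpha=(1-2\sigma)/40$, and say that the probability $1/2+\alpha x$ has *level* $x$. Recommenders 1 and 2 both put applicant 2 at level 9. They put applicants $3,\dots,m$ at common, distinct levels in $(-15,-10)$. Their levels for applicant 1 are $(16,8)$ in a round of type I and $(16,-8)$ in a round of type II.

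Add independent uniform perturbations of radius $\rho$ to these beliefs. For small $\rho$, each recommender's beliefs lie in a separated box. Any further recommenders have constant beliefs and weight zero. Consider two i.i.d. environments.

| | $(w^*_1,w^*_2)$ | Probabilities of I, II | True level of applicant 1 in I, II |
|---|---|---|---|
| A | $(0,1)$ | $15/16,\ 1/16$ | $8,\ -8$ |
| B | $(1/4,3/4)$ | $3/4,\ 1/4$ | $10,\ -2$ |

In both environments, probability times level is $15/2$ for type I and $-1/2$ for type II. Hence $\mathbb E[f(p_q)(o_q-1/2)]$ is the same in both for $q=1$ and every bounded $f$. For $q\ge2$, the law of $(p_q,o_q)$ is itself the same in both.

Condition on round $s$ being of type I, and change the law of the earlier rounds from A to B, one round at a time. The reports of recommenders 1 and 2 have densities. So by Lemma 3, no step changes the probability that applicant 1 is funded in round $s$. Call this common probability $x_s$.

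In a round of type I, funding applicant 1 loses $\alpha$ in A, and failing to do so loses at least $\alpha$ in B. Therefore
$$\mathrm{Reg}_A+\mathrm{Reg}_B\ge\sum_s\big[\tfrac{15}{16}\alpha x_s+\tfrac34\alpha(1-x_s)\big]\ge\tfrac34\alpha T.$$
One of the two regrets is at least $3\alpha T/8>(1-2\sigma)T/120$. The slack absorbs the error from $\rho$. ∎

### 4.3 Lending or Refusing

A lender who may refuse to lend faces a different obstacle. An incentive that remains after a successful loan must also remain if the recommender had blocked that loan. Only loans made against her advice escape this constraint.

**Theorem 4.** *Let $\sigma<c<1-\sigma$, and suppose that $K=1$ or $\sigma=0$. Every truthful, decisive mechanism has regret $\Omega(T^{2/3})$ in some i.i.d. environment. The constants depend only on $c$ and $\sigma$.*

*Proof.* If $\sigma=0$, fix all beliefs and outcomes for applicants $2,\dots,m$ at 0. What remains is a truthful, decisive mechanism for one applicant, with no larger regret. So assume $K=1$.

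**Two environments.** Put
$$d=\tfrac12\min(c-\sigma,1-\sigma-c),\qquad\Delta=T^{-1/3},\qquad\eta=\frac{\Delta}{1-c+\Delta}.$$
Take $T$ large enough that $\Delta\le d$ and $\eta\le c/4$.

All recommenders except the first always believe $c-d$. In a *low* round, recommender 1's belief is uniform on the cube $Y_0$ of radius $\rho<d$ around $(c-d,\dots,c-d)$. In a *high* round it is uniform on $Y_0+2de_1$.

Environment $P_\pm$ has $w_1^*=1/2\pm\Delta/(2d)$. So applicant 1 repays with probability $c\pm\Delta$ in a high round, and every other loan repays with probability $c-d$. A round is high with probability $1/2$ under $P_+$ and $1/2-\eta$ under $P_-$.

Call a high round with $o_1=1$ a *success*. The choice of $\eta$ ensures that $P_-$ is obtained from $P_+$ by moving probability $\eta$ from successes to low rounds. Write $\mathrm{Reg}_\pm$ for the two regrets.

**Curvature and regret.** Draw $y$ uniformly from $Y_0$, independently of the record, and let $y^+=y+2de_1$. Let $D_s$ be recommender 1's curvature in round $s$ between $y$ and $y^+$.

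If neither report leads to a loan, both have subgradient zero. Both then minimize $V_s$, so $D_s=0$. Under $P_-$, every loan loses at least $\Delta$, and each kind of round has probability at least $1/4$. Hence
$$\sum_sP_-(D_s>0)\le4\,\mathrm{Reg}_-/\Delta.\tag{6}$$

Now suppose that $y$ leads to no loan and $y^+$ leads to a loan to applicant 1. Almost surely, $V_s$ is differentiable in direction $e_1$ at both points. If $D_s=0$, then $V_s$ is affine between them. Its slope at $y$ is zero, so $V_s(y)=V_s(y^+)$ and $\gamma=0$ at both points. By (2), each report is then optimal under the other belief, which contradicts decisiveness.

Thus $D_s=0$ almost surely entails a decision at $y$ or $y^+$ that loses at least $\Delta$ under $P_+$. Hence
$$\sum_sP_+(D_s>0)\ge T-2\,\mathrm{Reg}_+/\Delta.\tag{7}$$

**Erasing successes.** Draw all rounds from $P_+$ and modify them in time order. At round $t$, draw a fresh low round. Suppose round $t$ is a success, and the mechanism would make no loan in the fresh round given the modified record so far. In that case, substitute the fresh round with probability $2\eta/(c+\Delta)$. Let $Q$ be the law of the modified sequence.

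Almost surely, a substitution at $t<s$ preserves the event $D_s>0$. Indeed, if $D_s>0$ beforehand, then the function $F$ of Lemma 2 is positive everywhere. No loan is made at the fresh report, so there $D_s$ does not depend on $o^t$ and equals $F>0$. The null sets in the lemma are avoided, because each intermediate sequence is one of finitely many splicings of two independent sequences with densities. Therefore
$$Q(D_s>0)\ge P_+(D_s>0).\tag{8}$$

**Comparing $Q$ with $P_-$.** Given a record, let $f_t$ be the probability that a low round $t$ would receive a loan. The conditional laws of round $t$ under $P_-$ and $Q$ differ only in the mass they give to two events.

- Successes have mass $a:=(c+\Delta)/2-\eta\ge c/4$ under $P_-$, and $a+\eta f_t$ under $Q$.
- Low rounds with a loan have mass $(1/2+\eta)f_t$ under $P_-$, and $f_t/2$ under $Q$.

The $\chi^2$-divergence of the first law from the second is thus at most $4\eta^2f_t/c+2\eta^2f_t\le6\eta^2f_t/c$. Each loan in a low round loses $d$, so $\mathbb E_-\sum_tf_t\le2\,\mathrm{Reg}_-/d$. Relative entropy is at most $\chi^2$-divergence, and the chain rule gives
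$$\mathrm{KL}(P_-\|Q)\le12\eta^2\,\mathrm{Reg}_-/(cd).$$
By Pinsker's inequality, the total variation distance is at most $C\Delta\sqrt{\mathrm{Reg}_-}$, where $C$ depends only on $c$ and $\sigma$. Combining this with (6)–(8),
$$T\le\frac{2\,\mathrm{Reg}_++4\,\mathrm{Reg}_-}{\Delta}+CT\Delta\sqrt{\mathrm{Reg}_-}.$$
If both regrets are at most $xT^{2/3}$, then $1\le6x+C\sqrt x$. So $x$ is bounded below by a positive constant. ∎

The exponent is tight when liquidity is unconstrained. This includes the case of one applicant per round, and the unconstrained model of York et al. with beliefs in $[0,1]$.

**Theorem 5.** *For $K=m$ and any $\sigma$ and $c$, there is a truthful, quasi-strict mechanism with regret $O(mnT^{2/3}\log^{1/3}T)$ in every i.i.d. environment.*

Exploring first and then committing does not by itself suffice, because reports made during exploration determine later income. The Appendix gives a test for discarding weights, together with stakes that make it truthful.

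### 4.4 Relation to Chen et al.'s Impossibility Result

The usual way around the impossibility result of Chen et al. [2011] is to weaken strictness, for example to quasi-strictness. In one round, this permits deterministic decisions under any positive weights. Theorem 3 shows that the obstruction returns when the weights must be learned and one action with a binary outcome is taken at a time.

Both foresight and determinism matter for our lower bounds. With myopic recommenders, the proposals in Theorem 2 can be adopted directly, for any $K$ and $\sigma$. A lender who can commit to lotteries can instead adopt each other member of the menu with small probability, and set the stake to the inverse of the adoption probability. The parity mechanism obtains the same effect from the repayment record, although the recommenders disagree about its distribution and the lender does not know it.

## 5 Conclusion

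When beliefs are bounded away from certainty, a deterministic lender who makes two loans at a time can learn how to weight its recommenders at the statistically optimal rate in $T$, up to logarithms, while keeping them exactly truthful. A lender who must choose one borrower at a time, with strict incentives on that borrower, cannot guarantee sublinear regret with any bounded payments.

Several questions remain. The lower bounds concern exact truthfulness and do not exclude approximately truthful mechanisms. Our stakes vary widely: by a factor polynomial in $T$ in Theorem 2, for fixed $n$, $K$ and $\sigma$, and possibly by much more in Theorem 5. Under a fixed budget the incentives can therefore be weak, and the best trade-off between incentive strength and regret is unknown. We have also not addressed computational efficiency in $n$. Finally, when $K=1<m$ and the lender may refuse everyone, Theorem 4 gives a lower bound that we have not matched.

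## A Appendix

### A.1 Proof of Theorem 5

Run a separate mechanism for each of the $m$ applicant positions and add the payments. It then suffices to treat $m=1$. Write $p\in[0,1]^n$ for the beliefs about the applicant.

Let $\tau=\lceil nT^{2/3}\ln^{1/3}T\rceil$. If $2\tau\ge T$, always lend and pay a quadratic score. Otherwise, lend unconditionally in a first phase of $2\tau$ rounds and proceed as follows.

**The test.** Split $[0,1]$ into *cells* $[0,1/T],(1/T,2/T],\dots$. Let $\bar p$ replace each report by the right endpoint of its cell. Let
$$\mathcal W=\Big\{w\in\{1/T,2/T,\dots,1\}^n:\ \sum_iw_i\le2\Big\}.$$
For $w,v\in\mathcal W$, define
$$h_{w,v}(p,o)=\operatorname{sign}\big(\langle w-v,\bar p\rangle\big)\big(\langle w,\bar p\rangle-o\big)\in[-2,2].$$
The *safe outcome* $\omega_t$ is 0 for $t\le\tau$ and 1 for $\tau<t\le2\tau$. Put
$$\hat h_{w,v}=-2+\frac1\tau\sum_{t\le2\tau}\mathbf 1\{o^t\ne\omega_t\}\big(2+h_{w,v}(\hat p^t,o^t)\big).$$
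Under truthful reporting in an i.i.d. environment, this is an unbiased estimate of $\mathbb E\,h_{w,v}$. Each summand is nonnegative, and it is zero at the safe outcome whatever was reported.

Let $\epsilon=4\sqrt{\ln(2T^{2n+1})/\tau}$. Say that $w$ *survives* if $\hat h_{w,v}\le2\epsilon$ for all $v$. In the second phase, lend if and only if $\langle w,\hat p\rangle>c$ for some survivor $w$.

**Regret.** By Hoeffding's inequality and a union bound, all the estimates are within $\epsilon$ of their means with probability at least $1-1/T$. Assume this event.

Round $w^*$ up to $w^\circ\in\mathcal W$. Then $|\langle w^\circ,\bar p\rangle-\theta|\le(n+1)/T\le\epsilon$, so $w^\circ$ survives. For any survivor $w$, taking $v=w^\circ$ gives $\mathbb E|\langle w-w^\circ,\bar p\rangle|\le4\epsilon$. Hence $\mathbb E|\langle w-w^\circ,p\rangle|\le5\epsilon$.

Among the vectors $w-w^\circ$, with $w$ a survivor, choose a basis of their span with maximum volume (a barycentric spanner [Awerbuch and Kleinberg, 2004]). By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. So
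$$\mathbb E\max_{w\text{ survives}}|\langle w-w^\circ,p\rangle|\le5n\epsilon.$$
Let $B$ be the maximum of $\langle w,p\rangle$ over survivors. Since $B\ge\theta$, the regret in a second-phase round is at most $B-\theta$, which has mean $O(n\epsilon)$. The total regret is $O(\tau+Tn\epsilon)$, as claimed.

**Stakes.** Fix recommender $i$ and the others' reports, and write $y$ for her report. Call $k(y,o)$ *balanced* if it has two properties:

- it is constant in $y$ on each cell;
- at each interior cell boundary $b$, the value $b\,k(\cdot,1)+(1-b)\,k(\cdot,0)$ is the same on the two adjacent cells.

Linear combinations of balanced functions are balanced.

For a first-phase round $t$, the function $k^t_*(y,o)=\mathbf 1\{o=\omega_t\}$ is balanced. For each cell $j$, set $k^t_j(y,1-\omega_t)=\mathbf 1\{y\in j\}$. The balance condition determines $k^t_j(\cdot,\omega_t)$ up to an additive constant. Choose that constant so that $k^t_j(\cdot,\omega_t)$ is positive everywhere.

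Summarize the first phase by a string $\zeta$. Here $\zeta_t=*$ if the outcome was safe, and otherwise $\zeta_t$ is the cell of her report. The survival of $w$ depends only on $\zeta$. Let $\mathcal Z_w$ be the set of strings for which $w$ survives. Because the summands in the test are nonnegative, $\mathcal Z_w$ is closed under replacing entries by $*$. Define
$$\lambda_{iw}=\sum_{\zeta\in\mathcal Z_w}\ \prod_{t\le2\tau}k^t_{\zeta_t}(y^t,o^t)\ \ge0 .$$
A term is positive exactly when its string agrees with the actual summary in every round with an unsafe outcome. By the closure property, $\lambda_{iw}>0$ if and only if $w$ survives.

**Second-phase incentives.** Put $b_w=\max(0,\langle w,\hat p\rangle-c)$. In each second-phase round, pay recommender $i$
$$\xi\sum_{w\in\mathcal W}\lambda_{iw}\big[b_w^2+2b_ww_i(o-\hat p_i)\big].$$
The constant $\xi>0$ is chosen so that the total over the phase is always at most $1/4$ in absolute value. The payment is zero when no loan is made, so it uses no unobserved outcome.

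In expectation, each bracket is the tangent at her report to the convex function $\max(0,\langle w,(p_i,\hat p_{-i})\rangle-c)^2$ of her belief $p_i$. So truth is optimal. When a loan is made, some $w$ has $\lambda_{iw}>0$ and $b_w>0$. Its function is strictly convex near her report, since $w_i>0$. This gives quasi-strictness.

**First-phase incentives.** In each first-phase round, pay
$$\sum_{b<y}(o-b)-(y-o)^2,$$
where $b$ ranges over the interior cell boundaries. The sum over $b$ is balanced, and its slope in $o$ rises by 1 from each cell to the next.

Given her current report and the current outcome, her expected second-phase payment is a linear combination of $k^t_*$ and the $k^t_j$. So it too is balanced. Its slope in $o$ lies in $[-1/2,1/2]$, and therefore falls by at most 1 between adjacent cells.

Add these two parts. Each cell then offers her an affine function of her belief. The functions of adjacent cells meet at their common boundary, and their slopes are nondecreasing. Each cell's function is therefore maximal on that cell. Later first-phase payments do not depend on the current round, and the quadratic term makes truth uniquely optimal. ∎
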